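# Error estimates between SGD with momentum and underdamped Langevin diffusion without injected noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare stochastic gradient descent with momentum, driven only by its own mini-batch noise, with the underdamped Langevin diffusion that has the same noise covariance. The objective is a nonconvex Morse function. The noise is bounded and nondegenerate, and it may be discrete, skewed and state dependent. For learning rate $h$ and momentum $\mu$ with $1-\mu\ge C_0h$, we prove that the 1-Wasserstein distance between the two processes is $O\big(|\log h|^4\sqrt{(1-\mu)/h^{5/6}}\big)$ when $1-\mu\le h^{5/6}$, uniformly over all iterations. The estimate covers the exponentially long times at which the algorithm moves between local minima. We also show that no such uniform approximation holds when $1-\mu=h^\alpha$ with $1/2<\alpha<3/4$.

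**Keywords:** SGD with momentum, underdamped Langevin diffusion, weak friction, metastability, moderate deviations.

**MSC2020:** 60J20, 60H30, 60F10, 90C26.

## 1. Introduction

Consider the minimization of $f(x)=\mathbb E_\xi F(x,\xi)$ over $\mathbb R^d$. Stochastic gradient descent with momentum (SGDm) is the recursion
$$x_{k+1}=x_k+\mu(x_k-x_{k-1})-h\nabla F(x_k,\xi_{k+1}),$$
where the mini-batches $\xi_k$ are i.i.d. Put
$$\eta=\sqrt h,\qquad \gamma=\frac{1-\mu}{\eta},\qquad T=\frac\eta\gamma=\frac h{1-\mu},\qquad m_k=\frac{x_k-x_{k-1}}\eta .$$
The recursion becomes
$$m_{k+1}=(1-\gamma\eta)m_k-\eta\nabla F(x_k,\xi_{k+1}),\qquad x_{k+1}=x_k+\eta m_{k+1}.\tag{1.1}$$
Its usual continuous model is the underdamped Langevin diffusion
$$dM_t=-\gamma M_t\,dt-\nabla f(X_t)\,dt+\sqrt\eta\,\Sigma(X_t)^{1/2}dB_t,\qquad dX_t=M_t\,dt,\tag{1.2}$$
where $\Sigma(x)$ is the covariance of $\nabla F(x,\xi)$.

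The number $T$ is the temperature, and passages between local minima take a time of order $e^{c/T}$. The model is often used to predict which minimum the algorithm selects. Such predictions require an error estimate that is still small at these times. We prove one when the momentum is close enough to one.

### 1.1. Literature Review

Guillin, Wang, Xu and Yang [11] bounded the distance between SGDm and an underdamped Langevin diffusion uniformly in time. Their algorithm has an added Gaussian term of fixed strength, it updates the position with $m_k$, and its friction is large. The mini-batch noise is then a small perturbation, and contraction of the diffusion sums the local errors. Later bounds for stochastic gradient Langevin methods [18, 23] also use added noise. In [6] the noise is non-Gaussian, but it is amplified so that the limiting diffusion is fixed.

Without added noise, diffusion approximations are known on bounded time intervals [14], and on polynomial time scales near a manifold of minimizers [21]. The uniform-in-time results [7, 15] require strong convexity. For SGD without momentum on nonconvex objectives, the approximation fails at long times: the invariant measure depends on the whole law of the noise [1], and it need not be unique [19]. The use of SGDm as a sampler was proposed in [5, 16] on the basis of a Gaussian model for the noise.

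### 1.2. Contributions and Methods

(1) Theorem 1 shows that high momentum makes (1.2) valid for all time. It applies when $1-\mu=h^\alpha$ with $5/6<\alpha<1$, and also when $T$ is a small constant. We know of no earlier uniform-in-time approximation of unmodified SGDm by (1.2) on a landscape with several wells.

(2) Theorem 3 shows that the approximation fails for $1/2<\alpha<3/4$. The critical exponent therefore lies in $[3/4,5/6]$. We do not determine it exactly.

(3) In our regime $\gamma\to0$, so (1.1) is a small perturbation of a Hamiltonian flow that may be chaotic. Bounding the third-moment term of a Lindeberg expansion by its absolute value is too crude here. We write that term as a divergence and control it by entropy production, in the spirit of [12]. This gives a relative error estimate of Cramér type (Theorem 2).

(4) Relative errors can be summed without a spectral gap. For invariant laws of finite chains this goes back to [17]; see also [20]. We prove a version for all times, by bounding the total variation of the martingale given by the backward equation.

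### 1.3. Structure of the Paper

Section 2 states the results and Section 3 lists the auxiliary lemmas. Section 4 proves the results. Appendix A contains a lemma on Markov kernels, and Appendix B proves the auxiliary lemmas.

## 2. Preliminary and Main Results

### 2.1. Notations and Assumptions

Write $z=(m,x)$, $H(z)=\frac12|m|^2+f(x)$ and $\sigma=\Sigma^{1/2}$. Let $\Phi_t$ be the flow of $\mathbf b(z)=(-\gamma m-\nabla f(x),m)$. The process $Y_t=(M_t,X_t)$ has semigroup $P_t$ and generator $\mathscr A=\mathbf b\cdot\nabla+\frac\eta2\Sigma:\nabla_m^2$. We write $\mathsf H(\rho)=\int\rho\log\rho$, and $\mathrm{KL}$ for relative entropy.

**Assumption 1.** The function $f\ge0$ is smooth, its derivatives of each order at least two are bounded, and $f(0)\le A$. Its critical set $\mathcal C$ has at most $A$ points. For some $a>0$,
$$\langle x,\nabla f(x)\rangle\ge a|x|^2-A,\qquad |\nabla f(x)|\ge a\operatorname{dist}(x,\mathcal C).$$

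The conditions on $\mathcal C$ are a quantitative form of the Morse property.

**Assumption 2.** The noise $\Lambda(x,\xi)=\nabla f(x)-\nabla F(x,\xi)$ is centered, and $|\Lambda|\le A$. Its moments $\Sigma=\mathbb E\Lambda^{\otimes2}$ and $\kappa=\mathbb E\Lambda^{\otimes3}$ are smooth in $x$ with bounded derivatives, and $\Sigma\ge aI$.

Both assumptions hold throughout. Constants $c,C,C_0,h_0$ depend only on $d,a,A$ and the derivative bounds, and on $K$ when the class $\mathcal G_K$ below is involved. We always take $h\le h_0$. Set
$$\ell=\log(1/\eta),\qquad D=\sqrt\eta\,\nabla,\qquad s=\eta^{2/3},\qquad R=\eta^{-1/4},\qquad R_1=\eta^{-1/5}.$$

We work with the leapfrog variables $Z_k=(\mu m_k-\frac\eta2\nabla f(x_k),\,x_k)$. They differ from $(m_k,x_k)$ by $O(\eta(1+|Z_k|))$ and satisfy
$$Z_{k+1}=\Theta\big(Z_k+\eta(\Lambda(x_k,\xi_{k+1}),0)\big).$$
Here $\Theta(m,x)=(\mu m'-\frac\eta2\nabla f(x'),x')$, with $m'=m-\frac\eta2\nabla f(x)$ and $x'=x+\eta m'$. The map $\Theta$ is a diffeomorphism with Jacobian $\mu^d$. Let $Q$ be the kernel of $(Z_k)$.

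Given $L\ge2$, put $\lambda=e^{-L}$. Let $\mathcal G_K$ be the class of $g\in C^4(\mathbb R^{2d})$ such that
$$\lambda^K\le g\le K,\qquad |D^jg|\le KL^{j/2}g\quad(1\le j\le4).$$
We write $g\in\mathcal G$ when this holds with $K$ independent of $h,\mu,L,n$.

### 2.2. Main Results

**Theorem 1.** *Suppose $C_0h\le1-\mu\le h^{5/6}$, and put*
$$\varepsilon_h=|\log h|^4\Big(\frac{1-\mu}{h^{5/6}}\Big)^{1/2}.$$
*If (1.1) and (1.2) start from the same point of norm at most $A$, then*
$$\sup_{n\ge0}d_{\mathcal W_1}\big(\mathcal L(m_n,x_n),\mathcal L(M_{n\eta},X_{n\eta})\big)\le C\varepsilon_h .$$
*Moreover, for every bounded Lipschitz function $\psi$,*
$$\sup_{n\ge0}|\mathbb E\psi(m_n,x_n)-\mathbb E\psi(Y_{n\eta})|\le C\big(\varepsilon_h\|\psi\|_\infty+h^{1/4}\|\psi\|_{\rm Lip}\big).$$

The second estimate also resolves the fluctuations inside a well, whose size is $\sqrt T\gg h^{1/4}$. The proof uses the following relative estimate.

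**Theorem 2.** *Suppose $C_0h\le1-\mu\le h^{3/4}$ and $L\ge\ell$. Put $\Upsilon=1+nh$, and assume*
$$\varepsilon:=\big(\eta^{1/3}\Upsilon(L+\Upsilon)\big)^{1/2}\le1/\ell .$$
*Then, for $g\in\mathcal G_K$ and $|z|\le R_1$,*
$$|Q^ng(z)-P_{n\eta}g(z)|\le C\varepsilon\,P_{n\eta}g(z).$$

A restriction on the momentum in Theorem 1 is necessary.

**Theorem 3.** *Let $1-\mu=h^\alpha$. In each case below there are losses $F(x,\xi)=f(x)-\xi\cdot x$, with $\xi$ finitely supported and $\Sigma=I$, for which the processes started at $0$ satisfy*
$$\liminf_{h\to0}\ \sup_n d_{\mathcal W_1}\big(\mathcal L(m_n,x_n),\mathcal L(Y_{n\eta})\big)\ge1 .$$

*(i) $1/2<\alpha<2/3$, $d=1$, and $f$ is fixed and satisfies Assumption 1.*

*(ii) $1/2<\alpha<3/4$, $d=2$, and $f=f_h$ converges smoothly as $h\to0$ and satisfies Assumption 1 with constants independent of $h$.*

**Corollary 4.** *In the setting of Theorem 1, let $\pi$ be an invariant law of (1.2). Then*
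$$d_{\mathcal W_1}(\mathcal L(m_n,x_n),\pi)\le C\varepsilon_h\qquad\text{for all }n\ge h^{-C/T}.$$
*If $\Sigma=\sigma_0^2I$, one can take the Gibbs law $\pi\propto\exp(-2H/(\sigma_0^2T))$.*

**Remark 5.** The two exponents have a heuristic explanation. One unit of time contains $1/\eta$ samples. Their sum has Gaussian tails down to probability $e^{-1/T}$ when $1/T\ll\eta^{-1/3}$, that is, when $1-\mu\ll h^{5/6}$. If the effort of an escape is spread over the relaxation time $1/\gamma$, the same count gives $h^{3/4}$. We do not know whether it is always so spread. We make no claim about the dependence on $d$.

## 3. Auxiliary Lemmas

### 3.1. Moment and Derivative Estimates

**Lemma 3.1.** *If $C_0\eta\le\gamma\le1$, then*
$$\mathbb E_z\exp(c|Y_t|^2/T)\le\exp\big(C(1+e^{-c\gamma t}|z|^2)/T\big).$$
*The same bound holds for $Z_k$, with $t=k\eta$.*

**Lemma 3.2.** *Let $\eta\le1/2$, $|\gamma|\le1$ and $2\le p,L\le1/\eta$. Fix $j\ge1$; constants may depend on $j$.*

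*(i) For each $z$ there is a centered random tensor $\Pi_j$ with $\|\Pi_j\|_p\le Cp^{j/2}$ such that $D^jP_tg(z)=\mathbb E_z[\Pi_jg(Y_t)]$ for all $t\ge1$ and bounded measurable $g$.*

*(ii) For $t\le1$ and $g\in C_b^j$, we have $|D^jP_tg(z)|\le\mathbb E_z[\Xi\sum_{i=1}^j|D^ig(Y_t)|]$ with $\|\Xi\|_p\le C$.*

*(iii) $P_tg\in\mathcal G$ if $g\in\mathcal G$ and $t\ge0$, and also if $\lambda^K\le g\le K$ and $t\ge1$.*

Part (i) gives the reverse Poincaré inequality
$$|DP_1g|^2\le C\big(P_1g^2-(P_1g)^2\big).\tag{3.1}$$
If an invariant law $\pi$ has Poincaré constant $C_\pi$, integration of (3.1) yields
$$\operatorname{Var}_\pi(P_1g)\le(1+c\eta/C_\pi)^{-1}\operatorname{Var}_\pi(g).\tag{3.2}$$

### 3.2. Auxiliary Lemmas for the Relative Error

In this subsection the hypotheses of Theorem 2 hold. They imply $\gamma\le\sqrt\eta$, $L\le\eta^{-1/3}\ell^{-2}$ and $n\le\eta^{-3}$. Every $\phi\in\mathcal G$, and every quotient of two such functions, therefore varies slowly on the scale $s$:
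$$\phi(y)\le\phi(z)\exp\big(C|y-z|/(s\ell)\big).\tag{3.3}$$
Put $\|\phi\|_z=\sup_y|\phi(y)|e^{-|y-z|/s}$.

**Lemma 3.3.** *For $|z|\le R$ and $\phi\in C_b^4$,*
$$\Big|Q\phi-P_\eta\phi-\tfrac16\eta^{3/2}\kappa\cdot D_m^3\phi\Big|(z)\le C\eta^2R\sum_{j=1}^4\|D^j\phi\|_z .$$

Let $u_k=P_{(n-k)\eta}g$ and $n'=n-\lceil2/\eta\rceil$. For $k\le n'$ and $0\le t\le2$, define
$$u_k^t=P_{(n-k)\eta-t}\,g,\qquad \mathcal E_k(t)=P_t(u_k^t\log u_k^t),\qquad J_k=\lambda+\frac{\mathcal E_k(2)-\mathcal E_k(1)}{u_k}.$$
By Jensen's inequality, $\mathcal E_k(t)$ increases in $t$. The function $J_k$ measures the entropy that the diffusion weighted by $g$ spends between one and two time units later.

**Lemma 3.4.** *We have $u_kJ_k\in\mathcal G$, $J_k\le CL$ and $\mathcal E_k(2)-\mathcal E_k(0)\le Cu_kJ_k$. Moreover,*
$$|Du_k|\le Cu_k\sqrt{J_k},\qquad |D^ju_k|\le Cu_k\big(\sqrt{J_k}+L^{j/2-1}J_k\big)\quad(j=2,3,4).$$

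Fix $Z_0=z$. Let $\mathbb P$ be the law of $(\xi_1,\dots,\xi_n)$ and $\tau=\inf\{k:|Z_k|>R\}$. Define
$$\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\prod_{k<\tau\wedge n}\frac{u_{k+1}(Z_{k+1})}{Qu_{k+1}(Z_k)},\qquad \mathcal J=\eta\sum_{k<\tau\wedge n'}J_{k+1}(Z_k).$$

**Lemma 3.5.** $\widetilde{\mathbb E}\exp\big(c\mathcal J/(L+\Upsilon)\big)\le2$.

The law of $Z_k$ may be purely atomic. The next lemma shows that it is nevertheless regular on the scale $\sqrt\eta$ at most times, even after conditioning on a rare event. Let $G$ be the probability density proportional to $\exp(-\sqrt{1+|y|^2/s^2})$.

**Lemma 3.6.** *For a probability $\nu\ll\mathbb P$, put*
$$\rho_k(y)=\mathbb E_\nu[\mathbf 1_{k<\tau}G(y-Z_k)],\qquad I_k=\int|D_m\rho_k|^2/\rho_k .$$
*Then $\eta\sum_{k<n}I_k\le C\big(\mathrm{KL}(\nu|\mathbb P)+\ell+n\eta^{4/3}\big)$.*

### 3.3. Auxiliary Lemmas for Long Times

Here $C_0\eta\le\gamma\le c$.

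**Lemma 3.7.** *(i) For $t\ge1/\gamma$, the density of $P_t(z,\cdot)$ is at most $CT^{-d}$.*

*(ii) There are $r\le C$, a time $t_1\in\eta\mathbb N$ with $1\le t_1\le C\ell/\gamma$, and probabilities $\pi_1,\dots,\pi_r$ on $\{|z|\le C\}$, such that for each $|z|\le R$ we have $P_{t_1}(z,\cdot)\ge\pi_i/16$ for some $i$.*

**Lemma 3.8.** *If $\ell^2/T\le\eta^{-1/3}$, there is $t_*\in\eta\mathbb N$ with $t_*\le e^{C\ell/T}$ such that*
$$d_{\rm TV}(P_t(z,\cdot),P_t(z',\cdot))\le\eta\qquad(t\ge t_*,\ |z|,|z'|\le R_1).$$

The last lemma is used for Theorem 3. Let $U$ be a smooth function on $\mathbb R$ that is symmetric about $2$, equals $x^2/2$ for $x\le1$, has $U'>0$ on $(0,2)$, and has a nondegenerate local maximum $\Delta$ at $2$. Let $\Lambda=\xi$ with $\Sigma=I$. Let $f$ be one of
$$U(x_1)\quad(d=1),\qquad U(x_1)+2\big(x_2+\tfrac\gamma4\tilde g(x)\big)^2\quad(d=2),\tag{3.4}$$
where $\tilde g\in C_c^\infty$ and $\tilde g(0)=0$. Let $z^1$ be the critical point of $H$ with $x_1=2$, and let $\Omega=\{x_1<2,\ H<\Delta+1\}$. Put
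$$\Psi(\theta)=\log\mathbb Ee^{\theta\cdot\xi},\qquad \mathcal H[\phi]=2\gamma\,\mathbf b\cdot\nabla\phi+\Psi(2\gamma\nabla_m\phi).$$

**Lemma 3.9.** *Let $1-\mu=h^\alpha$ with $1/2<\alpha<1$, and let $\vartheta\in\{\gamma,\gamma^2\}$ satisfy $\vartheta/T\ge\eta^{-c}$. Suppose that a function $\Gamma$ is bounded in $C^2$ on a fixed-size neighborhood of $\Omega$, uniformly in $h$, and that*
$$\Gamma(z^1)-\Gamma(0)\ge c,\qquad \mathcal H[H+\vartheta\Gamma]\le C\gamma^3\vartheta\ \text{ on }\Omega .$$
*Then, with probability tending to one, the chain started at $0$ remains in $\Omega$ for $\lceil\eta^{-4}e^{2\Delta/T}\rceil$ steps.*

## 4. Proofs of the Main Results

### 4.1. Proof of Theorem 2

Put $S=\sum_{k<\tau\wedge n}\log(Qu_{k+1}/u_k)(Z_k)$. Then
$$\mathbb E\,u_{\tau\wedge n}(Z_{\tau\wedge n})=u_0(z)\,\widetilde{\mathbb E}e^S.$$
Lemma 3.1 gives $\mathbb P(\tau\le n)\le ne^{-c\eta^{-1/2}}\le\eta\lambda^K$. It therefore suffices to prove $|\log\widetilde{\mathbb E}e^S|\le C\varepsilon$.

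By Lemmas 3.2(iii) and 3.3, the terms of $S$ with $k\ge n'$ contribute $O(\sqrt\eta L^{3/2})=O(\varepsilon)$.

For $k<n'$, write $u=u_{k+1}$ and $J=J_{k+1}$, and define the vector field $V=\kappa\cdot D_m^2u/u$. Since $\kappa$ does not depend on $m$,
$$\kappa\cdot D_m^3u/u=D_m\cdot V+V\cdot D_mu/u .$$
Lemma 3.4 and (3.3) give
$$|V|\le C(\sqrt J+J),\qquad |D(D_m\cdot V)|\le C(\sqrt J+LJ),$$
and $u_k/u=1+O(\sqrt\eta R\sqrt J)$ on $\{|z|\le R\}$. We have $\sqrt\eta R\le s/\sqrt\eta=\eta^{1/6}$ and $J\le CL\le C\eta^{-1/3}$. Lemma 3.3 and (3.3) thus yield, on the same ball,
$$\log\frac{Qu}{u_k}=\frac{\eta^{3/2}}6\Big[(D_m\cdot V)*G+O\big(\eta^{1/6}\sqrt J+\eta^{-1/6}J\big)\Big].$$

Let $\nu$ satisfy $\mathrm{KL}(\nu|\mathbb P)\le C(L+\Upsilon)$, and put $\bar J_k=\mathbb E_\nu[\mathbf 1_{k<\tau}J(Z_k)]$. We have $|D\rho_k|\le\eta^{-1/6}\rho_k$, and $\int\rho_kJ\le C\bar J_k$ by (3.3). Integration by parts gives
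$$\Big|\int\rho_k\,D_m\cdot V\Big|\le C\sqrt{I_k\bar J_k}+C\eta^{-1/6}\bar J_k .$$
Summing, and using the Cauchy–Schwarz inequality and Lemma 3.6, we get
$$|\mathbb E_\nu S|\le C\sqrt{\eta^{1/3}\Upsilon\,\mathbb E_\nu\mathcal J}+C\eta^{1/3}\mathbb E_\nu\mathcal J+C\varepsilon .$$
The entropy inequality and Lemma 3.5 give $\mathbb E_\nu\mathcal J\le C(L+\Upsilon)(1+\mathrm{KL}(\nu|\widetilde{\mathbb P}))$. Hence
$$|\mathbb E_\nu S|\le C\varepsilon\big(1+\mathrm{KL}(\nu|\widetilde{\mathbb P})\big).\tag{4.1}$$

For the upper bound take $d\nu\propto e^Sd\widetilde{\mathbb P}\propto u_{\tau\wedge n}(Z_{\tau\wedge n})\,d\mathbb P$, which has $\mathrm{KL}(\nu|\mathbb P)\le CL$. Then (4.1) gives
$$\log\widetilde{\mathbb E}e^S=\mathbb E_\nu S-\mathrm{KL}(\nu|\widetilde{\mathbb P})\le C\varepsilon .$$

For the lower bound take $\nu=\widetilde{\mathbb P}$. The $k$-th factor of its density is $1+O(\sqrt{\eta J})$ for $k<n'$, and $1+O(\sqrt{\eta L})$ otherwise. Thus $\mathrm{KL}(\widetilde{\mathbb P}|\mathbb P)\le C(\widetilde{\mathbb E}\mathcal J+L)\le C(L+\Upsilon)$. Jensen's inequality and (4.1) give $\log\widetilde{\mathbb E}e^S\ge-C\varepsilon$. ∎

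### 4.2. Proof of Theorem 1

Take $L=\ell^2/T$. For $nh\le C\ell^3$, the error in Theorem 2 is at most a constant times
$$\varepsilon:=\ell^3(\eta^{1/3}/T)^{1/2}\asymp\varepsilon_h/\ell .$$
We may assume that $\varepsilon_h$ is below a small constant, since otherwise Lemma 3.1 gives the result. Then Theorem 2 and Lemma 3.8 apply, and $t_*\le\lambda^{-1/2}$. The main task is to prove
$$|Q^nP_1\varphi(z)-P_{n\eta+1}\varphi(z)|\le C\varepsilon\qquad(0\le\varphi\le1,\ |z|\le\ell,\ n\eta\le t_*).\tag{4.2}$$

**Step 1: blocks.** Put $q=r!$, $N=\lceil16L\rceil$ and $t_0=Nqt_1$, so that $\eta t_0\le C\ell^3$. Define
$$\mathbf P=P_{t_0},\qquad\mathbf Q=Q^{t_0/\eta},\qquad v_j=\mathbf P^jP_1\varphi,\qquad a_{ij}=\pi_i(v_j),\qquad j_*=\lfloor n\eta/t_0\rfloor .$$
Write $\langle\phi\rangle_j=\mathbb E_z\phi(Z_{n-jt_0/\eta})$, so that $\langle\phi\rangle_j=\langle\mathbf Q\phi\rangle_{j+1}$. By Lemma 3.1, each $Z_k$ lies outside $\{|y|\le R_1\}$ with probability at most $\lambda$.

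Let $\mathsf P(y,\cdot)$ equal $P_{t_1}(y,\cdot)$ for $|y|\le R$, and $\pi_1$ otherwise. By Lemma 3.1, $\mathsf P^k(y,\cdot)$ and $P_{kt_1}(y,\cdot)$ differ by at most $\lambda^2$ in total variation when $|y|\le R_1$ and $k\le1/\lambda$. This has two consequences.

First, Lemma A.1 shows that the numbers
$$o_j=\lambda+\sum_i\sum_{l<N}\big|\pi_iP_{(l+1)qt_1}v_j-\pi_iP_{lqt_1}v_j\big|$$
satisfy $\sum_{j\le j_*}o_j\le C$.

Second, each step of $\mathsf P^q$ draws its endpoint from one of the $\pi_i$ with probability $1/16$. Decompose $\mathsf P^{qN}$ according to the first such step. For $|y|\le R_1$ we obtain, up to $O(\lambda)$ in total variation,
$$\mathbf P(y,\cdot)\ \text{is a convex combination of the measures }\ \pi_iP_{lqt_1},\quad i\le r,\ l<N.\tag{4.3}$$

**Step 2: the error on one block.** Put $e_0=1$ and
$$e_j=\Big(\sum_i\frac1{\mathbf P|v_{j-1}-a_{ij}|+\lambda}\Big)^{-1}\qquad(j\ge1).$$
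This is comparable to the smallest denominator. Lemma 3.2(iii), applied also to $(v_{j-1}-a_{ij})_\pm+\lambda$, gives $e_j\in\mathcal G$ and $|D^kv_j|\le CL^{k/2}e_j$ for $1\le k\le4$. The triangle inequality gives
$$\mathbf P|v_{j-1}-v_j(y)|(y)\le2re_j(y).\tag{4.4}$$

For $a\in[0,1]$ and a constant $\delta\in(0,1)$, set
$$\phi_{j,a}=\sqrt{(v_j-a)^2+\delta^2e_j^2}.$$
Then $\phi_{j,a}\ge\delta e_j$ and $|D^k\phi_{j,a}|\le C_\delta L^{k/2}e_j$ for $1\le k\le4$.

Let $\phi$ be $v_j$ or $\phi_{j,a}$. Fix $b\in\{1,2\}$ and $|y|\le R_1$, and put $a'=v_{j+b}(y)$. Let $\phi_0$ be the constant $a'$ in the first case and $|a'-a|$ in the second. Then $|\phi-\phi_0|\le\phi_{j,a'}$, so both functions $2\phi_{j,a'}\pm(\phi-\phi_0)$ belong to $\mathcal G$. Theorem 2 and (4.4) give
$$|(\mathbf Q^b-\mathbf P^b)\phi(y)|\le C_\delta\varepsilon\,\mathbf P^b\phi_{j,a'}(y)\le C_\delta\varepsilon\sum_{l=0}^b\mathbf P^le_{j+b-l}(y).$$
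Theorem 2 also gives $\frac12\le\mathbf P^le_j/\mathbf Q^le_j\le2$ at $y$ for $l\le2$. With $\bar e_j=\langle e_j\rangle_j$, we conclude that
$$|\langle\phi\rangle_j-\langle\mathbf P^b\phi\rangle_{j+b}|\le C_\delta\varepsilon(\bar e_j+\dots+\bar e_{j+b})+C\lambda .\tag{4.5}$$

**Step 3: $\sum_j\bar e_j\le C$.** Define the convex functions $\psi_j(v)=\sum_i|v-a_{ij}|$. Let $j\ge1$, and let $\theta=\pi_iP_{lqt_1}$ be one of the measures in (4.3).

In $\theta\mathbf P\psi_j(v_{j-1})$, the $i$-th summand is at least $\theta(e_j)-\lambda$. Apply Jensen's inequality to the other summands, and use $|\theta(v_j)-a_{ij}|\le o_j$. This gives
$$\theta\mathbf P\psi_j(v_{j-1})\ge\theta(e_j)+\psi_j(\theta(v_j))-2o_j .$$
Average by (4.3) and apply Jensen's inequality again. On $\{|y|\le R_1\}$ we obtain
$$\mathbf Pe_j\le\mathbf P^2\psi_j(v_{j-1})-\psi_j(v_{j+1})+Co_j .$$

Now apply $\langle\cdot\rangle_{j+1}$. We have $\bar e_j\le2\langle\mathbf Pe_j\rangle_{j+1}+C\lambda$ and
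$$\psi_j(v_{j-1})\le\sum_i\phi_{j-1,a_{ij}}\le\psi_j(v_{j-1})+r\delta e_{j-1}.$$
Also $\|\psi_{j+1}-\psi_j\|_\infty\le o_j$. Put $\bar\psi_j=\langle\psi_j(v_j)\rangle_j\in[0,r]$. Using (4.5) with $b=2$, we find for $1\le j<j_*$ that
$$\bar e_j\le2(\bar\psi_{j-1}-\bar\psi_{j+1})+C(o_{j-1}+o_j)+(2r\delta+C_\delta\varepsilon)(\bar e_{j-1}+\bar e_j+\bar e_{j+1}).$$
Choose $\delta=1/(24r)$ and sum over $j$. The first term telescopes, and $\bar e_0,\bar e_{j_*}\le2$. Since $\varepsilon\le1/\ell$, the last term is absorbed. Hence $\sum_{j\le j_*}\bar e_j\le C$.

**Step 4: conclusion.** Sum (4.5) with $\phi=v_j$ and $b=1$. This gives
$$|\langle v_0\rangle_0-\langle v_{j_*}\rangle_{j_*}|\le C\varepsilon+C\sqrt\lambda\le C\varepsilon .$$
Theorem 2, applied to $1+v_{j_*}$, treats the initial incomplete block. This proves (4.2).

If $n\eta>t_*$ and $|z|\le C$, apply the Markov property at time $n\eta-t_*$. Both processes are then in $\{|y|\le\ell\}$ with probability $1-O(\eta)$. On this ball $P_{t_*+1}\varphi$ is constant up to $\eta$, by Lemma 3.8. So (4.2) holds for all $n$ when $|z|\le C$. By Lemma 3.2(i), moving the initial point of the diffusion from $Z_0$ to $(m_0,x_0)$ costs $C\sqrt\eta$.

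For bounded Lipschitz $\psi$, take $\varphi=\psi\circ\Phi_{-1}$. Since $\mathbb E_y|Y_1-\Phi_1(y)|\le C\sqrt\eta$, we have $|P_1\varphi-\psi|\le C\sqrt\eta\|\psi\|_{\rm Lip}$. Therefore
$$|\mathbb E\psi(m_n,x_n)-\mathbb E\psi(Y_{n\eta})|\le C\varepsilon\|\psi\|_\infty+C\sqrt\eta\|\psi\|_{\rm Lip}.$$
Finally, let $\psi$ be 1-Lipschitz with $\psi(0)=0$. By Lemma 3.1, truncation at $\pm\ell$ changes both expectations by $O(\eta)$. The Wasserstein bound follows. ∎

### 4.3. Proof of Theorem 3

Consider first the diffusion, for either potential in (3.4). Its invariant law is $\pi\propto e^{-2H/T}$.

Muckenhoupt's criterion [3, §4.5] bounds the Poincaré constant of $e^{-2U/T}$ by
$$4\sup_{x>2}\int_x^\infty e^{-2U/T}\int_2^xe^{2U/T}\le Ce^{2\Delta/T}.$$
The same bound holds for $\pi$, by tensorization and a change of variables whose differential is $I+O(\gamma)$. By Lemmas 3.1 and 3.7(i), the law of $Y_{1/\gamma}$ is at most $e^{C/T}\pi$ after removal of a mass $o(1)$.

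Take $n=\lceil\eta^{-4}e^{2\Delta/T}\rceil$. Then (3.2) gives $d_{\rm TV}(\mathcal L(Y_{n\eta}),\pi)\to0$. The two wells of $\pi$ have masses tending to $1/2$. So the mean of $\min((x_1-2)_+,2)$ tends to $1$ under the diffusion. It tends to $0$ under the chain whenever Lemma 3.9 applies.

It remains to construct $\Gamma$. Put $\mathcal T=\mathbf b\cdot\nabla+2\gamma m\cdot\nabla_m$. Expanding the square in $\Psi$ gives
$$\mathcal H[H+\vartheta\Gamma]=2\gamma\vartheta\,\mathcal T\Gamma+\Psi(\theta)-\tfrac12|\theta|^2+O(\gamma^2\vartheta^2),\qquad\theta=2\gamma(m+\vartheta\nabla_m\Gamma).\tag{4.6}$$
Fix a nonzero smooth function $k$ with $0\le k\le1/6$ and support in $(1/8,1/4)$.

**(i)** Let $f=U$, let $\xi=\pm1$ with equal probabilities, and let $\vartheta=\gamma^2$. Then $\vartheta/T=\eta^{6\alpha-4}$. Take
$$\Gamma=\int_0^H6e\,k(e)\,de+\gamma k(H)xm^3 .$$
In the harmonic region, $\mathcal T(xm^3)=4m^4-6Hm^2+O(\gamma)$. Also $\mathcal TH=\gamma m^2$. Hence $\mathcal T\Gamma=4\gamma k(H)m^4+O(\gamma^2)$ on $\Omega$.

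Since $\log\cosh\theta=\theta^2/2-\theta^4/12+O(\theta^6)$, formula (4.6) gives
$$\mathcal H[H+\vartheta\Gamma]=\big(8k(H)-\tfrac43\big)\gamma^4m^4+O(\gamma^5)\le C\gamma^3\vartheta .$$
Clearly $\Gamma(z^1)-\Gamma(0)\ge c$.

**(ii)** Let $\xi$ equal $(0,1)$ with probability $1/2$, and each of $(\pm\sqrt2,-1)$ with probability $1/4$. Then $\Sigma=I$ and
$$\Psi(\theta)=\tfrac12|\theta|^2-\tfrac12\theta_1^2\theta_2+O(|\theta|^4).$$
Let $\vartheta=\gamma$, so that $\vartheta/T=\eta^{4\alpha-3}$. By (4.6), the required inequality follows from
$$\mathcal T\Gamma\le2\gamma m_1^2m_2+C\gamma^2.\tag{4.7}$$

In (3.4), let $\tilde g$ equal $g(x_1)=x_1U'(x_1)-2x_1^2$ on a large ball. Put $E_1=\frac12m_1^2+U(x_1)$, $E_2=\frac12m_2^2+2x_2^2$ and $E=E_1+E_2$. On $\Omega$,
$$\mathcal T=\mathcal T_0+\gamma\mathcal T_1+O(\gamma^2),\qquad \mathcal T_1=m\cdot\nabla_m-g'x_2\partial_{m_1}-g\,\partial_{m_2},$$
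where $\mathcal T_0$ is the Hamiltonian vector field of $E$. Direct computation gives
$$\mathcal T_1E_2=m_2^2-gm_2,\qquad\mathcal T_0(x_2m_2)=2m_2^2-2E_2,$$
$$\mathcal T_0(x_1m_1m_2+2x_1^2x_2)=m_1^2m_2-gm_2 .$$
Hence $\Gamma_1=-E_2+\gamma(x_1m_1m_2+2x_1^2x_2+\frac12x_2m_2)$ satisfies
$$\mathcal T\Gamma_1=\gamma(m_1^2m_2-E_2)+O(\gamma^2).$$

On $\Omega\cap\{E<1/2\}$ we have $g=-x_1^2$. There the flow of $\mathcal T_0$ is $2\pi$-periodic and conserves $\mathcal R=(m_1^2-x_1^2)m_2+4x_1m_1x_2$. Put
$$\Gamma_2=k(E)^2\mathcal R+\tfrac12\int_0^Ee\,k(e)^2de .$$
Then $\mathcal T_0\Gamma_2=0$ and
$$\mathcal T_1\Gamma_2=k(E)^2\big[x_1^2(m_1^2-x_1^2)+\tfrac12Em_1^2\big]+O\big(k(E)\sqrt{E_2}\big).$$
The average of the bracket over a period is $-E_1^2+\frac12EE_1=-\frac12E^2+O(E_2)$.

Because the flow is periodic, there is a smooth $\Gamma_3$, supported in $\{E\le1/4\}$, such that $\mathcal T_1\Gamma_2+\mathcal T_0\Gamma_3$ equals the period average of $\mathcal T_1\Gamma_2$. Take $\Gamma=2\Gamma_1+\delta(\Gamma_2+\gamma\Gamma_3)$. Then
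$$\gamma^{-1}\mathcal T\Gamma\le2m_1^2m_2-2E_2+\delta\big(-c\,k(E)^2+Ck(E)\sqrt{E_2}\big)+C\gamma .$$
This implies (4.7) for a small constant $\delta>0$. Finally, $\Gamma(z^1)-\Gamma(0)=\frac\delta2\int e\,k(e)^2de+O(\gamma)\ge c$. ∎

### 4.4. Proof of Corollary 4

By Lemma 3.1, every invariant law satisfies $\pi(e^{c|z|^2})\le C$. We may again assume that $\varepsilon_h$ is small. Lemma 3.8 and truncation at $\pm\ell$ give $d_{\mathcal W_1}(\mathcal L(Y_t),\pi)\le C\eta\ell$ for $t\ge t_*$. Now apply Theorem 1. ∎

## Appendix A. A Supporting Lemma

**Lemma A.1.** *Let $\mathsf P$ be a Markov kernel with $\mathsf P(y,\cdot)\ge\alpha\pi_{i(y)}$, where $0<\alpha<1$, the map $i$ is measurable, and $\pi_1,\dots,\pi_r$ are probabilities. Put $q=r!$. For every probability $\nu$ and every $|\varphi|\le1$,*
$$\sum_{k\ge0}|\nu\mathsf P^{k+q}\varphi-\nu\mathsf P^k\varphi|\le C(r,\alpha).$$

*Proof.* Constants here depend on $r$ and $\alpha$. We first prove, in the supremum norm,
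$$\|(1-\zeta^q)(I-\zeta\mathsf P)^{-1}\|\le C\qquad(0<|\zeta|<1).\tag{A.1}$$
Suppose $\|g\|=1$ and $\|g-\zeta\mathsf Pg\|=\delta$. Then $1-|\zeta|\le\delta$. With $\omega=\zeta/|\zeta|$, it follows that $\|g-\omega^k\mathsf P^kg\|\le2k\delta$.

Multiplying $g$ by a phase, choose $y$ with $g(y)\ge1-\delta$. The nonnegative function $1-\operatorname{Re}(\omega^kg)$ has mean at most $3k\delta$ under $\mathsf P^k(y,\cdot)$. For $k\ge1$, this measure dominates $(\alpha/r)\pi_i$ for some $i$. For that $i$,
$$|\omega^k\pi_i(g)-1|^2\le Ck\delta .$$
Two of the times $k_0,2k_0,\dots,(r+1)k_0$ have the same $i$, and their difference divides $qk_0$. Hence $|\omega^{qk_0}-1|^2\le Ck_0\delta$. If $\omega^q\ne1$, choose $k_0\le C/|1-\omega^q|$ for which the left side is at least $1$. We obtain $|1-\omega^q|\le C\delta$, and (A.1) follows.

Now put $\Gamma(\zeta)=(1-\zeta^q)\,\nu(I-\zeta\mathsf P)^{-1}\varphi$. We must show that its Taylor coefficients have bounded $\ell^1$ norm.

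The kernel $\mathsf P$ is an operator of norm $1-\alpha$ plus one of rank at most $r$. By Cramer's rule, $\Gamma=\Gamma_1/\Gamma_2$, where both functions are analytic and bounded by $C$ on $|\zeta|\le1+\alpha$, and $\Gamma_2(0)=1$. Jensen's formula bounds the number of zeros of $\Gamma_2$ in $|\zeta|<1+\alpha/2$. Divide by their Blaschke product and apply Harnack's inequality. This gives a radius $\varrho\in[1+\alpha/8,1+\alpha/4]$ with $|\Gamma_2|\ge c$ on $|\zeta|=\varrho$.

Thus $\Gamma$ is the sum of its Cauchy integral over this circle and a rational function $\Gamma_3$ of bounded degree. The Cauchy integral has coefficients $O(\varrho^{-k})$. By (A.1), $\Gamma_3$ is bounded by $C$ on the unit disc.

As in [13], the real and imaginary parts of $\Gamma_3$ have boundedly many intervals of monotonicity on the unit circle. Hence $\int_{|\zeta|=1}|\Gamma_3'|\le C$. Hardy's inequality [9] states that $\sum|b_k|/(k+1)\le\pi\|\sum b_k\zeta^k\|_{H^1}$. Applying it to $\Gamma_3'$ completes the proof. ∎

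## Appendix B. Proofs of Auxiliary Lemmas

### B.1. Moment and Derivative Estimates

**Proof of Lemma 3.1.** Use the standard Lyapunov function [11, 22]
$$\mathcal V=1+H+\tfrac\gamma2\langle x,m\rangle+\tfrac{\gamma^2}4|x|^2\asymp1+|z|^2 .$$
Its Hessian is bounded, and
$$\mathbf b\cdot\nabla\mathcal V=-\tfrac\gamma2\big(|m|^2+\langle x,\nabla f\rangle\big)\le-c\gamma\mathcal V+C\gamma .$$
Since $Z_1-z=\eta\mathbf b+\eta(\Lambda,0)+O(\eta^2\sqrt{\mathcal V})$, for large $C_0$ we get
$$\mathcal V(Z_1)\le(1-c\gamma\eta)\mathcal V+C\gamma\eta+\eta\Lambda\cdot\nabla_m\mathcal V .$$
Use Hoeffding's lemma and $\eta^2/T=\gamma\eta$. For a small constant $c_1$,
$$Qe^{c_1\mathcal V/T}\le\exp\big(c_1[(1-c\gamma\eta)\mathcal V+C\gamma\eta]/T\big).$$
Iterate this with Jensen's inequality.

For the diffusion, $\mathscr Ae^{c_1\mathcal V/T}\le\gamma T^{-1}(C-c\mathcal V)e^{c_1\mathcal V/T}$. Thus $y(t)=\log\mathbb Ee^{c_1\mathcal V(Y_t)/T}$ satisfies $y'\le-c\gamma y+C\gamma/T$. ∎

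**Proof of Lemma 3.2.** The Burkholder–Davis–Gundy constant in $L^p$ is $O(\sqrt p)$, and $p\eta\le1$. Gronwall's inequality and induction on the order therefore bound all derivatives of $z\mapsto Y_t^z$ in $L^p$ by constants, for $t\le1$. The same holds for exponents up to $j/\eta$. The chain rule gives (ii).

For (i) we adapt the coupling of [10] to multiplicative noise. Given $v=(v_m,v_x)$, solve
$$dy=\dot y\,dt,\qquad d\dot y=\sqrt\eta\,\frac{\sigma(X_t+(1-t)^2y)-\sigma(X_t)}{(1-t)^2}\,dB_t,$$
with $y_0=v_x$ and $\dot y_0=v_m+2v_x$. The quotient vanishes at $y=0$ and has bounded derivatives in $y$, uniformly for $t<1$.

Put $e=(1-t)^2y$. The process $Y+(\dot e,e)$ starts at $z+v$ and equals $Y_1$ at time $1$. It solves (1.2) with $dB$ replaced by $dB+\eta^{-1/2}\theta\,dt$, where
$$\theta=\sigma(X+e)^{-1}\big[2y-4(1-t)\dot y+\gamma\dot e+\nabla f(X+e)-\nabla f(X)\big].$$
Multiply $\theta$ by a smooth cutoff that equals one when $|(y,\dot y)|\le1$. The cutoff is active with probability $O(|v|^k)$ for every $k$. For fixed $\eta$, Girsanov's theorem therefore gives
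$$P_1g(z+v)=\mathbb E[\mathcal M_vg(Y_1)]+O(|v|^k),\qquad\log\mathcal M_v=-\frac1{\sqrt\eta}\int_0^1\theta\,dB-\frac1{2\eta}\int_0^1|\theta|^2dt .$$

For smooth $g$, comparison of Taylor coefficients proves the formula at $t=1$, with $\Pi_j=D_v^j\mathcal M_v|_{v=0}$. It extends to measurable $g$ by a monotone class argument, and to $t\ge1$ by the Markov property. Taking $g=1$ shows that $\Pi_j$ is centered.

At $v=0$ we have $\theta=0$, and its $v$-derivatives are bounded in $L^p$ by the argument for (ii). Hence $\|D_v\log\mathcal M\|_p\le C\sqrt p$, and $\|D_v^i\log\mathcal M\|_p\le C$ for $i\ge2$. This gives $\|\Pi_j\|_p\le Cp^{j/2}$.

For (iii), Hölder's inequality with $p=L$ gives
$$\mathbb E[|\Pi_j|g(Y_t)]\le CL^{j/2}(P_tg)^{1-1/L}\le CL^{j/2}P_tg .$$
For $t\le1$, use (ii) in the same way. ∎

### B.2. Lemmas for the Relative Error

**Proof of Lemma 3.3.** Let $\bar z=\Phi_\eta(z)$. Expansion in $\eta$ gives $|\Theta(z)-\bar z|\le C(\gamma\eta^2R+\eta^3R^2)\le C\eta^{5/2}R$. Write
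$$Z_1-\bar z=\eta(\Lambda,0)+\mathbf r,\qquad Y_\eta-\bar z=\sqrt\eta\,(\sigma(x)B_\eta,0)+\mathbf r' .$$
Both remainders are $O(\eta^2R)$ in every fixed $L^p$, and their means are $O(\eta^{5/2}R)$. For the mean of $\mathbf r'$, linearize $\mathbf b$ along the flow and use $\mathbb E|Y_t-\Phi_t(z)|^2\le C\eta t$.

The first three moments of the two increments thus differ by $O(\eta^{5/2}R)$, $O(\eta^3R)$ and $\eta^3\kappa+O(\eta^4R)$, respectively. Both increments are sub-Gaussian on the scale $\eta$, and $|\bar z-z|\le C\eta R\le s$. Expand $\phi$ at $\bar z$ with a fourth-order remainder. Finally, replacing $D_m^3\phi(\bar z)$ by $D_m^3\phi(z)$ costs $C\eta^2R\|D^4\phi\|_z$. ∎

In the next two proofs we may truncate $\Pi_j$ at $CL^{j/2}$ and $\Xi$ at $C$. Indeed, Markov's inequality with $p$ a large multiple of $L$ makes the error smaller than any prescribed power of $\lambda$. After truncation, $\|\Pi_j\|_p\le Cp^{j/2}$ holds for all $p\ge2$.

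**Proof of Lemma 3.4.** Drop the index $k$; superscripts on $u$ denote times. At a point $y$, put $\varrho=u^2(Y_1)/u^1(y)$ and $\tilde J(y)=\lambda+\mathbb E_y[\varrho\log\varrho]$. Then $\tilde J\le CL$ and $uJ=P_1(u^1\tilde J)$. The first two claims follow, using Lemma 3.2(iii).

The truncated $\Pi_1$ is sub-Gaussian. For $j\ge2$, the variable $|\Pi_j|^{2/j}$ is subexponential, and $|\Pi_j|\le CL^{j/2-1}|\Pi_j|^{2/j}$. Each recentered component therefore satisfies $\log\mathbb Ee^{\theta\Pi_j}\le C\theta^2$. This holds for all $\theta$ if $j=1$, and for $|\theta|\le cL^{1-j/2}$ otherwise.

The entropy inequality gives $|\mathbb E[\varrho\Pi_j]|\le\tilde J/\theta+C\theta$ for such $\theta>0$. Optimizing proves the derivative bounds for $u^1$, with $\tilde J$ in place of $J$. Lemma 3.2(ii) and the Cauchy–Schwarz inequality transfer them to $u=P_1u^1$.

The same argument gives $|Du^t|^2/u^t\le CP_{1-t}(u^1\tilde J)$ for $t\le1$. By Itô's formula,
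$$\mathcal E(1)-\mathcal E(0)=\frac12\int_0^1P_t\Big(\frac{|\sigma D_mu^t|^2}{u^t}\Big)dt\le CuJ .\qquad∎$$

**Proof of Lemma 3.5.** Put $N=\lceil1/\eta\rceil$ and $\mathcal B_k=N^{-1}\sum_{i=0}^{N-1}\mathcal E_k(2-i\eta)$. Then $|\mathcal B_k/u_k|\le CL$.

Fix $k<n'$ and $|z|\le R$. Write $u=u_{k+1}$, $J=J_{k+1}$, $\beta=\mathcal B_k(z)/u_k(z)$ and $\phi=\mathcal B_{k+1}-\beta u$. Under $\widetilde{\mathbb P}$, the conditional increment of $(\mathcal B_k/u_k)(Z_k)$ at $Z_k=z$ is $Q\phi(z)/Qu(z)$.

Since $\mathcal E_k(t)=P_\eta\mathcal E_{k+1}(t-\eta)$, the sum telescopes:
$$P_\eta\phi(z)=\frac1NP_\eta\big(\mathcal E_{k+1}(2)-\mathcal E_{k+1}(2-N\eta)\big)(z)\ge\eta\,u(z)\big(cJ(z)-C\lambda\big).$$
The last step uses (3.3).

Next we bound the derivatives of $\phi$. Lemma 3.4 gives $u_k\log u_k\le\mathcal B_k\le P_\eta(u\log u+CuJ)$. Hence $|\beta-\log u(z)|\le C(1+J(z))$. By Lemma 3.2(i), $D^j\phi(y)$ is an average over times $t\in[1,2]$ of
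$$u(y)\,\mathbb E_y[\Pi_j\,\varrho\log\varrho]+(\log u(y)-\beta)D^ju(y),\qquad\varrho=u^t(Y_t)/u(y).$$
Put $w=\varrho\log\varrho-\varrho+1\ge0$. Then $|\varrho\log\varrho|\le C(\sqrt w+w)$, and $\mathbb E_yw\le CJ(y)$ by Lemma 3.4. That lemma and (3.3) now give
$$\|D^j\phi\|_z\le Cu(z)\big(\sqrt{J(z)}+L^{j/2}J(z)\big).$$

By Lemma 3.3, $|(Q-P_\eta)\phi|\le C\eta u(\sqrt{\eta J}+\sqrt\eta L^{3/2}J)$ at $z$. Since $\sqrt\eta L^{3/2}\le\ell^{-3}$ and $\lambda\le\eta$, the conditional increment is at least $c\eta J(z)-C\eta^2$.

Consequently, at any time, the remaining part of $\mathcal J$ has conditional mean at most $C(L+\Upsilon)$. Khasminskii's argument, which expands $\mathcal J^p$ and conditions successively, gives $\widetilde{\mathbb E}\mathcal J^p\le p!\,(C(L+\Upsilon))^p$. ∎

**Proof of Lemma 3.6.** Let $\delta_k$ be the relative entropy of the conditional $\nu$-law of $\xi_{k+1}$ with respect to its $\mathbb P$-law. Then $\sum_k\mathbb E_\nu\delta_k=\mathrm{KL}(\nu|\mathbb P)$.

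Fix $k$ and write $\rho=\rho_k$. For a random variable $\alpha\ge0$, the notation $\mathbf r=\mathcal O(\alpha)$ means
$$|\mathbf r(y)|\le C\,\mathbb E_\nu\big[\mathbf 1_{k<\tau}\,\alpha\,e^{|y-Z_k|/(4s)}G(y-Z_k)\big].$$
By the Cauchy–Schwarz inequality, it implies $\int|\mathbf r|^2/\rho\le C\mathbb E_\nu\alpha^2$. We use $|\nabla^jG|\le Cs^{-j}G$ and $G(y+v)\le e^{|v|/s}G(y)$.

*The noise.* Let $Z'=Z_k+\eta(\Lambda,0)$ and $\rho'=\mathbb E_\nu[\mathbf 1_{k<\tau}G(\cdot-Z')]$. We have
$$G(y-Z')-G(y-Z_k)=-\eta\operatorname{div}_m\int_0^1\Lambda\,G\big(y-Z_k-t\eta(\Lambda,0)\big)\,dt .$$
By Pinsker's inequality and Taylor's formula, the conditional mean of the integrand is
$$-t\eta\,\Sigma(x_k)\nabla_mG(y-Z_k)+O\big(\sqrt{\delta_k}+\eta^2/s^2\big)G(y-Z_k).$$
Evaluating $\Sigma$ at the position of $y$ instead of $x_k$ adds a term $\mathcal O(\eta)$. Since $\eta^2/s^2=s$, we get
$$\rho'-\rho=\operatorname{div}_m\Big(\tfrac{\eta^2}2\Sigma\nabla_m\rho+\eta\,\mathcal O(\sqrt{\delta_k}+s)\Big).$$
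A direct expansion also gives $\rho'-\rho=\mathcal O(\sqrt{\delta_k}+s)$.

*The deterministic step.* Let $\rho''=\mathbb E_\nu[\mathbf 1_{k<\tau}G(\cdot-Z_{k+1})]$ and $\hat\rho=\mu^d\rho''\circ\Theta$. Then $\mathsf H(\rho'')\le\mathsf H(\hat\rho)+C\gamma\eta$.

The density $G$ is invariant under the rotation $\mathsf R(m,x)=(m\cos\eta+x\sin\eta,\ x\cos\eta-m\sin\eta)$. This rotation cancels the first-order displacement in $x$. Indeed, with $w=y-Z'$,
$$\mathsf R(\Theta y-\Theta Z')=w+\eta(\mathbf v,0)+O(\eta^2|w|),\qquad|\mathbf v|\le C|w|,\quad|\nabla_m\mathbf v|\le C\gamma .$$
Taylor's formula then gives
$$\hat\rho-\rho'=\operatorname{div}_m\big(\eta\,\mathcal O(s)\big)+\mathcal O(\gamma\eta),\qquad\hat\rho-\rho'=\mathcal O(\eta).$$

The densities $\rho$ and $\hat\rho$ have equal mass, so
$$\mathsf H(\hat\rho)-\mathsf H(\rho)\le\int(\hat\rho-\rho)\log\rho+\int(\hat\rho-\rho)^2/\rho .$$
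Integrate the divergences by parts, and use $\Sigma\ge aI$ and Young's inequality. The term $\mathcal O(\gamma\eta)$ contributes at most $C\gamma\eta\ell\le s^2$, because $\int\rho\log^2\rho\le C\ell^2$. We obtain
$$\mathsf H(\rho'')-\mathsf H(\rho_k)\le-c\eta I_k+C(\mathbb E_\nu\delta_k+\eta^{4/3}).\tag{B.1}$$

*Killing.* Write $\rho''=\rho_{k+1}+\rho^\dagger$, where $\rho^\dagger$ has mass $p_k=\nu(\tau=k+1)$. Then $\mathsf H(\rho_{k+1})\le\mathsf H(\rho'')-\mathsf H(\rho^\dagger)$. Comparison with a Gaussian of variance $R^2$ gives $-\mathsf H(\rho^\dagger)\le p_k\log(1/p_k)+Cp_k\ell$. The sum of these bounds is at most $C\ell$, since $n\le\eta^{-3}$. Also $\mathsf H(\rho_0)\le C\ell$ and $\mathsf H(\rho_n)\ge-C\ell$. Summing (B.1) finishes the proof. ∎

### B.3. Lemmas for Long Times

Put $W=|m|^2+|\nabla f|^2$ and $H_\pm=H\pm c_2\gamma\,m\cdot\nabla f$, with $c_2$ a small constant. With $\mathcal T$ as in Section 4.3,
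$$\mathbf b\cdot\nabla H_+\le-c\gamma W,\qquad\mathcal TH_-\ge c\gamma W,\qquad|\nabla H_\pm|^2\le CW .$$
For $w\ge\eta$, define $\chi(e)=\sum_{x\in\mathcal C}\operatorname{arsinh}((e-f(x))/w)$. Assumption 1 implies $\min_{x\in\mathcal C}|H_\pm-f(x)|\le CW$. Hence
$$\frac c{W+w}\le\chi'(H_\pm)\le\frac Cw,\qquad|\chi''|\le\frac{\chi'}w .\tag{B.2}$$

**Proof of Lemma 3.7.** (i) We use Nash's method. Related estimates, uniform in weak friction, appear in [4].

After the change $m\mapsto-m$, the Lebesgue adjoint of $P_t$ is $e^{d\gamma t}$ times the semigroup with friction $-\gamma$. Lemma 3.2 applies to both, and $\int P_tg=e^{d\gamma t}\int g$. Hence $\|D^jP_1g\|_2\le C\|g\|_2$ for each $j$. Sobolev's inequality on the scale $\sqrt\eta$ and duality give $\|P_1\|_{1\to2}\le C\eta^{-d/2}$.

Let $g\ge0$ have integral one, and put $y_k=e^{-d\gamma k}\|P_kg\|_2^2$. Integrate (3.1), and apply Nash's inequality $\|u\|_2^{2+2/d}\le C\|\nabla u\|_2^2\|u\|_1^{2/d}$ on $\mathbb R^{2d}$. For $1\le k\le1/\gamma$ this gives
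$$y_{k+1}\big(1+c\eta\,y_{k+1}^{1/d}\big)\le y_k .$$
Since $y_1\le C\eta^{-d}$, the quantity $y_k^{-1/d}$ increases by at least $c\eta$ per step. Thus $\|P_k\|_{1\to2}\le C(\eta k)^{-d/2}$, and the same holds for the adjoint. Taking $k=\lfloor1/(2\gamma)\rfloor$ proves (i).

(ii) Take $w=KT$ with $K$ large, and put $\mathcal S_K=\{W\le KT\}$. By (B.2),
$$\mathscr A\chi(H_+)\le\chi'(H_+)\big(-c\gamma W+C\eta+C\eta W/w\big)\le-c\gamma\mathbf 1_{\mathcal S_K^c}+C\gamma/K .$$
We have $\chi(H_+)\ge-C\ell$ everywhere, and $\chi(H_+)\le C\ell$ on $\{|z|\le R\}$. On this ball, therefore,
$$\frac1t\int_0^tP_u(z,\mathcal S_K^c)\,du\le\frac CK+\frac{C\ell}{\gamma t}.$$
Also $|\mathcal S_K|\le C(KT)^d$ by Assumption 1.

Let $K'\ge K$, and let $t$ be $K'\ell/\gamma$ rounded up to $\eta\mathbb N$. Average $P_t=P_uP_{t-u}$ over $u\in[0,t]$, and split according to whether $Y_u\in\mathcal S_K$. Part (i) gives
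$$P_t(z,\mathcal S_{K'}^c)\le\frac1{\gamma t}+\frac CK+\frac{CK^d}{K'}\le\frac12,$$
if we choose first $K$ and then $K'$ large.

Let $\upsilon$ be the uniform probability on $\mathcal S_{K'}$. Let $p(z,\cdot)$ be the $\upsilon$-density of $P_t(z,\cdot)$ restricted to that set. Then $p\le C$. The operator with kernel $p$ on $L^2(\upsilon)$ has Hilbert–Schmidt norm at most $C$, so it is within $\epsilon$ of an operator of rank at most $C/\epsilon^2$.

It follows that the twice-iterated kernels $p^{(2)}(z,\cdot)$, $|z|\le R$, have an $\epsilon$-net in $L^2(\upsilon)$ of size at most $C(\epsilon)$. One more iteration maps $L^2$ boundedly into $L^\infty$. So there are points $z_1,\dots,z_r$, with $r\le C$, such that each $p^{(3)}(z,\cdot)$ is uniformly within $1/16$ of some $p^{(3)}(z_i,\cdot)$. These kernels have mass at least $1/8$. Take $t_1=3t$ and $\pi_i\propto(p^{(3)}(z_i,\cdot)-\frac1{16})_+\upsilon$. ∎

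**Proof of Lemma 3.8.** By Lemma 3.1, a diffusion started in $\{|z|\le R\}$ lies in a fixed ball at time $C\ell/\gamma$ with probability at least $1/2$. Let $z$ belong to that ball. Let $\rho_0\le C\eta^{-2d}$ be a smooth probability density supported within distance $\eta$ of $z$.

Let $\rho_t$ be its evolution under (1.2) with $\eta\Sigma$ replaced by $2\gamma I$. The invariant law $\hat\pi\propto e^{-H}$ of this diffusion has Poincaré constant at most $C$, by dissipativity [2]. Apply (3.2) with $\gamma$ in place of $\eta$. At time $\bar t=C\ell/\gamma$ we get $\rho_{\bar t}(\mathcal D)\ge1/3$ for every set $\mathcal D$ with $\hat\pi(\mathcal D)\ge1/2$. The entropy balance gives
$$\gamma\int_0^{\bar t}\!\!\int\frac{|\nabla_m\rho_t|^2}{\rho_t}\le\mathsf H(\rho_0)-\mathsf H(\rho_{\bar t})+d\gamma\bar t\le C\ell .$$

For smooth $g$ bounded above and away from zero, put $\phi_t=\log P_{\bar t-t}g$. The two diffusions have the same drift, so
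$$\frac d{dt}\int\phi_t\rho_t=\int\Big[(\gamma I-\tfrac\eta2\Sigma):\nabla_m^2\phi_t-\tfrac\eta2|\sigma\nabla_m\phi_t|^2\Big]\rho_t\le\frac{C\gamma^2}\eta\int\frac{|\nabla_m\rho_t|^2}{\rho_t}.$$
Hence $\int\phi_0\rho_0\ge\int\rho_{\bar t}\log g-C\ell/T$. By approximation, this holds for $g=\max(\mathbf 1_{\mathcal D},e^{-L'})$.

Take $L'$ to be a large multiple of $\ell/T$. By Lemma 3.2(iii), $\phi_0$ varies by at most $1$ on the support of $\rho_0$. So $\phi_0(z)\ge-\frac34L'$, which implies $P_{\bar t}(z,\mathcal D)\ge e^{-L'}$.

Every Borel set or its complement has $\hat\pi$-measure at least $1/2$. Two diffusions started in $\{|z|\le R\}$ can therefore be coupled in time $C\ell/\gamma$ with probability at least $e^{-L'}/4$. Repeat this $\lceil e^{2L'}\rceil$ times. If the initial points have norm at most $R_1$, the probability that some attempt starts outside $\{|z|\le R\}$ is at most $Ce^{2L'-c\eta^{-1/2}}$. The lemma follows. ∎

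**Proof of Lemma 3.9.** We use an exponential supermartingale and excursions, as in [8]. Take $w=\vartheta/\ell$ and
$$\tilde H=H+\vartheta\Gamma-\frac w\ell\chi(H_-).$$
Near $\Omega$ the last term is $O(w)$. Put $\omega=\frac w\ell\chi'(H_-)W$. On $\Omega'=\Omega\cap\{W\ge w\}$, (B.2) gives $\omega\ge c\vartheta/\ell^2$. Within one step of a point of $\Omega'$, it also gives $|\nabla^2\tilde H|\le C(1+\omega/w)$.

On $\Omega'$ we have $Z_1-z=\eta\mathbf b+\eta(\xi,0)+O(\eta^2)$. Since $\eta^2/T=\gamma^2T$ and $T\le\eta^c\vartheta$,
$$\log\mathbb E_ze^{2(\tilde H(Z_1)-\tilde H(z))/T}\le\mathcal H[\tilde H]+C\gamma^2T(1+\omega/w)=\mathcal H[\tilde H]+o(\gamma^2\omega).$$
At $\theta=2\gamma(m+\vartheta\nabla_m\Gamma)$ we have $\nabla\Psi(\theta)=2\gamma m+o(\gamma\sqrt W)$. Expanding $\Psi$ at this point gives
$$\mathcal H[\tilde H]=\mathcal H[H+\vartheta\Gamma]-2\gamma\frac w\ell\chi'(H_-)\,\mathcal TH_-+o(\gamma^2\omega)\le-c\gamma^2\omega .$$
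Thus $e^{2\tilde H(Z_k)/T}$ is a supermartingale until the chain leaves $\Omega'$.

The set $\Omega\setminus\Omega'$ consists of a part $\Omega_0$ within $C\sqrt w$ of $0$ and a part within $C\sqrt w$ of $z^1$. One step after a visit to $\Omega_0$, we have $\tilde H\le\vartheta\Gamma(0)+Cw$. At the first exit from $\Omega'\cup\Omega_0$, we have
$$\tilde H\ge\Delta+\vartheta\Gamma(z^1)-Cw .$$
This is clear near $z^1$ and when $H\ge\Delta+1$. In the remaining case $2\le x_1\le2+C\eta$, it follows from $H\ge\Delta+c|z-z^1|^2-C\eta^2$.

By optional stopping, each excursion from $\Omega_0$ ends in such an exit with probability at most $e^{-(2\Delta+c\vartheta)/T}$. The probability of an exit within the stated number of steps is at most $2\eta^{-4}e^{-c\vartheta/T}$, which tends to zero. ∎
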